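# A Short Proof of Iyer and Ke's Theorem on Competitive Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iyer and Ke (2023) study two firms that choose Lasso penalties, estimate the profitability of two consumer segments, and then decide whom to target. Their main result is that at least one firm chooses a positive penalty in every pure-strategy equilibrium, provided that the data are sufficiently noisy and that neither the segment share nor the firms' reach equals one half. We give a short proof based on a single deviation, which shrinks the estimated slope all the way to zero. The proof makes the noise threshold explicit and shows that both firms penalize above a second threshold. The thresholds depend on the prior for profits and on the shape of the noise distribution. Two examples show that neither dependence can be removed.

Keywords: *algorithmic competition, model selection, Lasso, targeting*

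## 1 Introduction

A firm that targets consumers with a statistical algorithm must decide how closely the algorithm should follow its data. A flexible model picks up differences between consumer segments, but it also reacts to noise. Iyer and Ke (2023) show that competition changes this trade-off. In their model a monopolist is content with ordinary least squares (OLS). In a duopoly with sufficiently noisy data, at least one firm adopts a positive Lasso penalty in any pure-strategy equilibrium, except in two knife-edge cases. This is their main result, Proposition 2.

Their proof is local. It distinguishes three cases according to the rival's behavior. In two of them it writes expected profit as a fourfold integral with a truncated limit, differentiates at zero penalty, and bounds the derivative.

We instead compare OLS with a penalty so large that the estimated slope is always zero. A firm with this penalty simply targets the less crowded segment. If the rival's targeting is uneven enough, that decision is correct in every state of the world, so any algorithm that sometimes decides otherwise is strictly worse. Noisy OLS supplies the unevenness, because it chooses between segments roughly by a coin toss unless the firm already has a strong reason to prefer one.

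The proof consists of one short lemma and two steps. It uses no integral formula for profit, no differentiation, no fixed-point theorem and no unimodality assumption. It also gives the requirement of sufficient noise an explicit form in terms of the primitives.

## 2 Related Research

The model and the theorem are due to Iyer and Ke (2023), published as Iyer and Ke (2024). Our numbering and comparisons refer to the February 2023 working paper, which contains the only earlier proof known to us; we have not compared it with the journal text. We take three ingredients from it and rederive them below: profit is linear in the targeting decision, the gain from avoiding the rival can outweigh the difference between segments, and a coin toss between segments covers the market unevenly. What we add is the comparison with full shrinkage, together with a bound on the unevenness that is uniform over equilibria.

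The Lasso is due to Tibshirani (1996), and Eliaz and Spiegler (2019) use a small-sample penalized regression to study incentives. Other work examines model selection in different strategic settings. Feng et al. (2019) find a preference for low bias when firms compete on prediction accuracy. Spiegler and Waizmann (2026) study games in which models are selected by cross-validation. Wang et al. (2025) study regularization by a recommendation platform. Their Theorem 4.1 has a single-agent effect related to our Lemma 1: a large enough penalty protects the correct recommendation from bounded noise. We use no results from these strategic analyses.

## 3 Model Setup

There is a unit mass of consumers. A share $\phi\in(0,1)$ has type $x=1$, and the rest have type $x=0$. Each of two firms $j=1,2$ targets a mass $\theta\in(0,1)$. A consumer of type $x$ is worth $\alpha_j+\beta_jx$ to firm $j$ if only that firm targets her, and half as much if both do.

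Firm $j$ does not know $(\alpha_j,\beta_j)$. Its private data are
$$y_j^0=\alpha_j+\varepsilon_j^0,\qquad y_j^1=\alpha_j+\beta_j+\varepsilon_j^1 .$$
The variables $\alpha_j$, $\beta_j$ and $\varepsilon_j^l$ are mutually independent, within and across firms. They have continuous distribution functions $A$, $B$ and $G$ respectively, where $B$ and $G$ are symmetric about zero. The smallest closed intervals containing their supports are $[\underline\alpha,\overline\alpha]$, $[-\overline\beta,\overline\beta]$ and $[-\overline\varepsilon,\overline\varepsilon]$. We write $\Delta\varepsilon_j=\varepsilon_j^1-\varepsilon_j^0$, $\Delta y_j=y_j^1-y_j^0$ and $\bar y_j=(y_j^0+y_j^1)/2$.

We maintain Iyer and Ke's Assumption 2, which ensures that $\bar y_j>0$.

**Assumption 1.** $\underline\alpha>\overline\beta/2+\overline\varepsilon$.

Before seeing its data, each firm privately chooses a penalty $\lambda_j\ge0$. Its analyst then minimizes $(y_j^0-a)^2+(y_j^1-a-b)^2+\lambda_j|b|$ over $(a,b)$, which gives
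$$\hat\beta_j=\operatorname{sgn}(\Delta y_j)\max\{|\Delta y_j|-\lambda_j,0\},\qquad \hat\alpha_j=\bar y_j-\hat\beta_j/2. \tag{1}$$
The firm targets consumers so as to maximize profit computed from these estimates. Ties may be broken by any rule.

In a pure-strategy Bayesian Nash equilibrium, or *equilibrium* for short, each firm correctly anticipates the distribution of its rival's targeting, and its penalty $\lambda_j^*$ maximizes its true expected profit. Since penalties are private, a deviation does not change the rival's behavior.

## 4 Competitive Targeting

### 4.1 Targeting Decision

Firm $j$ targets a mass $k_j$ of type 1 and a mass $\theta-k_j$ of type 0, at random within each segment. Thus $k_j$ lies between the two *corners*
$$\underline k=\max\{0,\theta+\phi-1\},\qquad \overline k=\min\{\theta,\phi\}.$$
Let $K_j=\mathrm E[k_j]$. Against a rival with $K_{-j}=K$, firm $j$ expects to keep the shares
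$$w_1=1-\frac{K}{2\phi},\qquad w_0=1-\frac{\theta-K}{2(1-\phi)}$$
of the value of the type 1 and type 0 consumers it targets. Both shares lie in $[1/2,1]$. By independence, its profit averaged over the rival's data is
$$\theta w_0\alpha_j+w_1k_j\,\big(r(K)\alpha_j+\beta_j\big),\qquad r(K)\equiv1-\frac{w_0}{w_1}=\frac{\theta\phi-K}{2\phi(1-\phi)w_1}. \tag{2}$$
In particular, $r(K)\le 1/2$ and $|r(K)|\ge2|\theta\phi-K|$.

Write $r_j=r(K_{-j})$. The firm chooses $\overline k$ when the index $\eta_j=r_j\hat\alpha_j+\hat\beta_j$ is positive, and $\underline k$ when it is negative. Under OLS, that is, with $\lambda_j=0$,
$$\eta_j=r_jy_j^0+\beta_j+\Delta\varepsilon_j=r_j\alpha_j+\beta_j+\varepsilon_j^1-(1-r_j)\varepsilon_j^0. \tag{3}$$

### 4.2 Model Selection

Say that firm $j$ is *steered* if $|r_j|\underline\alpha>\overline\beta$. Its *less crowded corner* is then $\overline k$ if $r_j>0$ and $\underline k$ if $r_j<0$. Define
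$$e(K)=\frac{|r(K)|\underline\alpha-\overline\beta}{2-r(K)}.$$

**Lemma 1.** *For a steered firm $j$, a penalty is optimal if and only if it leads to the less crowded corner with probability one. The penalty $\overline\beta+2\overline\varepsilon$ is optimal. Zero penalty is optimal if and only if $\overline\varepsilon\le e(K_{-j})$.*

*Proof.* The quantity $r_j\alpha_j+\beta_j$ always has the sign of $r_j$. Hence the less crowded corner is the unique maximizer of (2) in every state. The penalty $\overline\beta+2\overline\varepsilon$ always attains this corner, because it gives $\hat\beta_j=0$ and $\eta_j=r_j\bar y_j$ with $\bar y_j>0$. This proves the first two claims.

Under zero penalty, (3) shows that $\operatorname{sgn}(r_j)\eta_j$ has no atoms and has essential infimum $|r_j|\underline\alpha-\overline\beta-(2-r_j)\overline\varepsilon$. It is therefore positive with probability one exactly when $\overline\varepsilon\le e(K_{-j})$. $\square$

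### 4.3 Main Result

Suppose that $\phi\ne1/2$ and $\theta\ne1/2$. Let $k^\circ=(\underline k+\overline k)/2$, and let $d$ be the distance from $\theta\phi$ to the set
$$S=\{\underline k,\;k^\circ,\;\overline k\}.$$
Then $d>0$. Indeed, $\underline k<\theta\phi<\overline k$, and $k^\circ-\theta\phi$ is one of the nonzero numbers
$$\theta(\tfrac12-\phi),\qquad \phi(\tfrac12-\theta),\qquad (1-\phi)(\theta-\tfrac12),\qquad (1-\theta)(\phi-\tfrac12).$$

Let $\kappa$ be the largest number in $(0,d]$ with $\Pr(|\Delta\varepsilon_j|\le\kappa\overline\varepsilon)\le d$. It exists because $\Delta\varepsilon_j$ has no atoms. It depends on $G$ only through the *shape* of the noise, meaning the law of $\varepsilon_j^l/\overline\varepsilon$. For uniform noise, $\kappa=d$. The noise thresholds are
$$\varepsilon_0=\frac{3\overline\beta\,\overline\alpha}{\kappa\,\underline\alpha},\qquad \varepsilon_L=\min\{e(\underline k),e(\overline k)\},\qquad \varepsilon_H=\max\{e(\underline k),e(\overline k)\}.$$

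**Proposition 1.** *Let $\phi\ne1/2$ and $\theta\ne1/2$. If $\overline\varepsilon$ is sufficiently high, namely $\overline\varepsilon\ge\varepsilon_0$ and $\overline\varepsilon>\varepsilon_L$, then every pure-strategy equilibrium has $\lambda_j^*>0$ for at least one firm. If in addition $\overline\varepsilon>\varepsilon_H$, then $\lambda_j^*>0$ for both firms.*

*Proof.* **Step 1: If $K_j$ is within $d/2$ of $S$, then firm $-j$ is steered.** We have $|r_{-j}|\ge2|\theta\phi-K_j|\ge d$. Hence $|r_{-j}|\underline\alpha\ge d\underline\alpha>\kappa\overline\varepsilon\ge\overline\beta$.

**Step 2: If $\lambda_j^*=0$, then $K_j$ is within $d/2$ of $S$.** If firm $j$ is steered, $K_j$ is a corner by Lemma 1. Otherwise $|r_j|\le\overline\beta/\underline\alpha$, and since $0<y_j^0<2\overline\alpha$,
$$|r_jy_j^0+\beta_j|\le3\overline\beta\,\overline\alpha/\underline\alpha\le\kappa\overline\varepsilon .$$
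By (3), the firm chooses $\overline k$ when $\Delta\varepsilon_j>\kappa\overline\varepsilon$ and $\underline k$ when $\Delta\varepsilon_j<-\kappa\overline\varepsilon$. These events are equally likely, so their contributions to $\mathrm E[k_j-k^\circ]$ cancel. The remaining event has probability at most $d$, and $|k_j-k^\circ|\le1/2$ always. Thus $|K_j-k^\circ|\le d/2$.

Now suppose that some firm, say firm 1, chooses zero penalty. By Steps 2 and 1, firm 2 is steered, so $K_2$ is a corner by Lemma 1. By Step 1 again, firm 1 is steered. Lemma 1 then shows that $K_1$ is the opposite corner and that $\overline\varepsilon\le e(K_2)\le\varepsilon_H$. If firm 2 also chooses zero penalty, then $\overline\varepsilon\le e(K_1)$ as well, so $\overline\varepsilon\le\varepsilon_L$. Both claims follow. $\square$

The first claim is Proposition 2 of Iyer and Ke (2023), with an explicit threshold. Their Corollary 1, for equilibria with $\lambda_1^*=\lambda_2^*$, follows at once.

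The thresholds are compatible with Assumption 1. Since $|r|/(2-r)=|w_1-w_0|/(w_1+w_0)\le1/3$, we have $\varepsilon_H<\underline\alpha/3$. Moreover, $\varepsilon_0$ stays bounded when $A$ is shifted or scaled upward and the shape of the noise is held fixed. For large $\underline\alpha$, both firms therefore penalize at every admissible noise level from $\underline\alpha/3$ upward.

### 4.4 The Meaning of Sufficiently High Noise

The proof is complete. This subsection shows that making the threshold explicit loses nothing that the original argument establishes, and explains why the threshold depends on the other primitives.

**The original conditions.** Iyer and Ke use the size of $\overline\varepsilon$ only to assert two inequalities for a firm with $r_j\ne0$. In our notation they are
$$|r_j|\underline\alpha>\overline\beta,\qquad \Pr(\underline\alpha\le F_j\le\overline\alpha)>0,\qquad\text{where } F_j=-\frac{\beta_j+\varepsilon_j^1-(1-r_j)\varepsilon_j^0}{r_j}. \tag{4}$$
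One could take (4) as the definition of sufficiently high noise. The theorem then follows from Lemma 1 alone, without the thresholds of Section 4.3.

**Corollary 1.** *Let $\phi\ne1/2$ and $\theta\ne1/2$. Consider an equilibrium in which (4) holds for every firm with $r_j\ne0$. Then at least one firm has $\lambda_j^*>0$.*

*Proof.* Suppose both penalties are zero. If $r_1=0$, the index (3) of firm 1 is symmetric and atomless, so $K_1=k^\circ\ne\theta\phi$ and $r_2\ne0$. Hence some firm has $r_j\ne0$, and it is steered by (4). The variable $F_j$ is atomless and at most $(\overline\beta+(2-r_j)\overline\varepsilon)/|r_j|$. By (4) this bound exceeds $\underline\alpha$, which means that $\overline\varepsilon>e(K_{-j})$. This contradicts Lemma 1. $\square$

**Sharpness.** A large $\overline\varepsilon$ does not by itself guarantee (4), because $r_j$ is endogenous and $\underline\alpha$ must grow with $\overline\varepsilon$. In fact, in the range $\overline\varepsilon\ge\varepsilon_0$, Proposition 1 covers every case in which its conclusions are true.

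**Proposition 2.** *Let $\phi\ne1/2$, $\theta\ne1/2$ and $\overline\varepsilon\ge\varepsilon_0$. Then a pure-strategy equilibrium exists. If $\overline\varepsilon\le\varepsilon_H$, there is one in which some firm chooses zero penalty. If $\overline\varepsilon\le\varepsilon_L$, there is one in which both do.*

*Proof.* Let the firms anticipate $K_1=\overline k$ and $K_2=\underline k$. Both are steered by Step 1. By Lemma 1, optimal penalties exist and confirm these anticipations, and firm $j$ may choose zero whenever $\overline\varepsilon\le e(K_{-j})$. $\square$

**Example 1 (the threshold must depend on $A$).** Let $\theta=\phi=1/4$, and let $A$, $B$ and $G$ be uniform on $[a,2a]$, $[-1,1]$ and $[-\overline\varepsilon,\overline\varepsilon]$. Then $r(\underline k)=1/6$, $r(\overline k)=-1$ and $\kappa=d=1/16$, so
$$\varepsilon_0=96,\qquad \varepsilon_L=(a-6)/11,\qquad \varepsilon_H=(a-1)/3.$$
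For any $\overline\varepsilon\ge96$, taking $a=12\overline\varepsilon$ gives an equilibrium in which both firms use OLS.

**Example 2 (the threshold must depend on the shape of the noise).** Let $\phi=1/4$ and $\theta=5/8$, so that $\underline k=0$ and $\overline k=1/4$. Let $A$ be uniform on $[a,a+1]$, and let $B$ have density $|b|$ on $[-1,1]$. Each error has the symmetric triangular law on $[-1/32,1/32]$ with probability $1-\tau$, and on $[-\overline\varepsilon,\overline\varepsilon]$ with probability $\tau$. We claim that, for small $\tau>0$ and large $a$, there is an equilibrium with two zero penalties for every admissible $\overline\varepsilon\ge2$.

Write the index (3) as $u+n$, where $u=r\alpha+\beta$ and $n=\varepsilon^1-(1-r)\varepsilon^0$. Let $K$ range over the interval on which $1/3\le r(K)a\le2/3$. On this interval $4K\to5/8$ uniformly as $a\to\infty$. Let $N$ be the event that both errors come from the narrow component. Then $\Pr(N)\ge1-2\tau$, and $|n|\le1/16$ on $N$.

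For large $a$, on $N$ we have $r\alpha+n<2/5$ at one end of the interval and $r\alpha+n>3/5$ at the other. Since $\Pr(\beta>-z)=(1+z^2)/2$ for $z\in[0,1]$, the probability $\Pr(u+n>0)$ is at most $0.58+2\tau$ at the first end and at least $0.68-2\tau$ at the second. For $\tau\le0.01$ and large $a$, continuity gives a $K$ with $\Pr(u+n>0)=4K$. Thus OLS reproduces the anticipation $K_1=K_2=K$.

It remains to exclude deviations. By (1), $\eta=r\bar y+(1-r/2)\hat\beta$ with $r\bar y>0$. Up to null events, a penalty $\lambda>0$ therefore selects $\overline k$ exactly when $u+n>-s$, where $s=(1-r/2)\lambda$. Its gain over OLS is a positive multiple of $\mathrm E[Z]$, where $Z=u\,\mathbf 1\{-s<u+n\le0\}$.

For large $a$ we have $r\alpha\in[1/3,3/4]$, so the density of $u$ satisfies $f(z)=r\mathrm E[\alpha]-z$ for $|z|\le1/4$. Now
$$\mathrm E[Z\mid N]=-\int_0^s\mathrm E\big[(t+n)f(-t-n)\mid N\big]\,dt .$$
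The integrand is nonnegative for $t\ge1/8$. For $t\le1/8$ it equals $r\mathrm E[\alpha]t+t^2+\mathrm E[n^2\mid N]$, which is at least the variance $v>0$ of a narrow error. Hence $\mathrm E[Z\mid N]\le-v\min\{s,1/8\}$.

Conditional on $N^c$, the variable $n$ is independent of $u\le2$ and has density at most $2/\overline\varepsilon\le1$. Hence $\mathrm E[Z\mid N^c]\le2\min\{s,1\}\le16\min\{s,1/8\}$. Together these bounds give
$$\mathrm E[Z]\le\big(32\tau-(1-2\tau)v\big)\min\{s,1/8\},$$
which is negative for small $\tau$. This proves the claim.

Both examples also satisfy Iyer and Ke's assumption that $\Delta\varepsilon_j$ is unimodal, because the convolution of two symmetric unimodal distributions is unimodal (Wintner 1938).

## 5 Summary and Discussion

The main result of Iyer and Ke follows from comparing OLS with a model that ignores the difference between segments. When $\overline\varepsilon\ge\varepsilon_0$ and neither $\phi$ nor $\theta$ equals one half, a firm that uses OLS in equilibrium covers the market unevenly. This drives the two firms to opposite corners. There the data can only lead a firm into error, so OLS survives only if the noise is too small ever to change its decision.

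The thresholds $\varepsilon_L$ and $\varepsilon_H$ are exact in this range. We do not claim that $\varepsilon_0$, including its factor $\overline\alpha/\underline\alpha$, is best possible. The argument also does not determine the size of the penalty in a symmetric equilibrium, which Iyer and Ke study numerically.

## References

Kfir Eliaz and Ran Spiegler. The model selection curse. *American Economic Review: Insights*, 1(2):127–140, 2019.

Yiding Feng, Ronen Gradwohl, Jason Hartline, Aleck Johnsen, and Denis Nekipelov. Bias-variance games. *arXiv preprint arXiv:1909.03618*, 2019.

Ganesh Iyer and T. Tony Ke. Competitive model selection in algorithmic targeting. Working paper, WPS No. 221, February 2023. doi:10.26085/C32C7B.

Ganesh Iyer and T. Tony Ke. Competitive model selection in algorithmic targeting. *Marketing Science*, 43(6):1226–1241, 2024.

Ran Spiegler and Stephan Waizmann. Cross-validation equilibrium. *arXiv preprint arXiv:2606.12571*, 2026.

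Robert Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society: Series B*, 58(1):267–288, 1996.

Kang Wang, Renzhe Xu, and Bo Li. Lower bias, higher welfare: How creator competition reshapes bias-variance tradeoff in recommendation platforms? *arXiv preprint arXiv:2511.20289*, 2025.

Aurel Wintner. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, Ann Arbor, 1938.
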